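\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\tr}{\mathrm{tr}}

\begin{document}

\title{A Short Proof of the High-Resolution Formula for Generalized Gaussian Multiterminal Source Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Xie, Tu, Zhou, and Chen conjectured a formula for the second-order gap between the sum-rates of generalized and centralized Gaussian source coding as the average mean squared error $d$ tends to zero, and proved it for at most three sources. We give one elementary proof that covers any number of memoryless jointly Gaussian sources with positive definite covariance matrix and any system topology. It also improves the remainder from $o(d^2)$ to $O(d^3)$.
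\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{uppose} that $L$ correlated sources are observed by $M$ encoders, each of which sees only some of them, and that one decoder must reproduce all the sources from the $M$ messages. This is generalized multiterminal source coding. It includes centralized coding, in which a single encoder sees everything, and distributed coding, in which every source has an encoder of its own. The question studied here is how much rate is lost, relative to centralized coding, under a given pattern of observations.

For Gaussian sources and mean squared error, the centralized problem is solved by reverse water-filling \cite{CT91}. The distributed problem is solved for two sources \cite{Oohama97,WTV08}, and its sum-rate is known at low distortion for more sources and for vector sources \cite{WCW10,WC13,WC14}. The loss vanishes as the distortion tends to zero \cite{ZB99}. Less is known when the observations overlap. Chen, Etezadi, and Khisti \cite{CEK17} determined when there is no loss at all at low distortion, and symmetric systems were treated in \cite{CXCWW20}.

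Xie, Tu, Zhou, and Chen \cite{XTZC20} conjectured the leading term of the loss for a general system and proved their formula for $L\leq 3$. Their proof separates five topologies. Four of these rest on sum-rate theorems or converses from \cite{WTV08,WCW10,WC13,WC14}, followed by an asymptotic analysis of the resulting expression or optimization problem. We are not aware of a later proof.

We prove the formula for all $L$, without distinguishing topologies and without using any multiterminal converse theorem. The lower bound needs only the chain rule, the maximum-entropy property of the Gaussian law, and a scalar linear estimator. The upper bound is, as in \cite{XTZC20}, an evaluation of the Berger--Tung bound.

Several ingredients are borrowed. Wagner, Tavildar, and Viswanath \cite{WTV08} solved the two-encoder problem by playing a determinant bound, which penalizes strongly correlated errors, against a second bound, which penalizes weakly correlated errors. The second bound uses an auxiliary variable that makes the sources conditionally independent (see also \cite{WA08}). Wang, Chen, and Wu \cite{WCW10} obtained such bounds by comparing the optimal estimator with a linear one. Our Lemma \ref{lem:code} is, for $L=2$, a form of these arguments. The step added here is to apply the second bound to one pair of sources at a time, with all other sources revealed, and to let the determinant bound add up the contributions of the pairs. Our test channel extends those of \cite[Appendices B and C]{XTZC20} and is similar to those of \cite{CXCWW20}.

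Section \ref{sec:main} gives the model and the theorem, Section \ref{sec:proof} and two short appendices give the proof, and Section \ref{sec:conclusion} has closing comments.

Notation: Logarithms are natural, and $X^n$ stands for $(X(1),\cdots,X(n))$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $D\succ0$ for positive definiteness, and $\mathrm{cov}(X|U)$ for the covariance matrix of $X-\mathbb{E}[X|U]$. The constants implicit in $O(\cdot)$ and in the words ``sufficiently small'' depend only on the source covariance matrix and the topology. In particular, they never depend on a code or its block length.

\section{Problem Definition and Main Result}\label{sec:main}

Let $X=(X_1,\cdots,X_L)$ be a zero-mean Gaussian vector with covariance matrix $\Gamma\succ0$ and precision matrix $\Theta=(\theta_{i,j})\triangleq\Gamma^{-1}$. The sources $(X_1(t),\cdots,X_L(t))$, $t\geq1$, are independent copies of $X$. The topology is a cover $\mathbb{S}=\{\mathcal{S}_1,\cdots,\mathcal{S}_M\}$ of $\{1,\cdots,L\}$ by nonempty sets, where $\mathcal{S}_m$ lists the sources seen by encoder $m$.

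\begin{definition}\label{def:rd}
A code of length $n$ consists of messages $W_m=\phi_m((X^n_\ell)_{\ell\in\mathcal{S}_m})$ with values in finite sets $\mathcal{C}_m$, $m=1,\cdots,M$. Put $W\triangleq(W_1,\cdots,W_M)$ and $\hat{X}^n_\ell\triangleq\mathbb{E}[X^n_\ell|W]$. The rate of the code is $\frac1n\sum_m\log|\mathcal{C}_m|$, its error matrix $D=(d_{i,j})$ is given by
\begin{align*}
d_{i,j}\triangleq\frac1n\mathbb{E}\langle X^n_i-\hat{X}^n_i,X^n_j-\hat{X}^n_j\rangle,
\end{align*}
and its distortion is $\tr(D)/L$. For $d>0$, let $r_{\mathbb{S}}(d)$ be the least $r$ such that, for every $\epsilon>0$, some code has rate at most $r+\epsilon$ and distortion at most $d+\epsilon$.
\end{definition}

Write $r_C$ for the function $r_{\mathbb{S}}$ of the centralized system $\mathbb{S}=\{\{1,\cdots,L\}\}$. For $d$ below the smallest eigenvalue of $\Gamma$, we have \cite{CT91}
\begin{align}
r_C(d)=\frac12\log\frac{\det(\Gamma)}{d^L}.\label{eq:rc}
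\end{align}
Let $\mathcal{E}(\mathbb{S})$ be the set of pairs $(i,j)$, $i<j$, such that no $\mathcal{S}_m$ contains both $i$ and $j$.

\begin{theorem}\label{thm:main}
For every $L$, every $\Gamma\succ0$, and every cover $\mathbb{S}$ of $\{1,\cdots,L\}$, as $d\downarrow0$,
\begin{align*}
r_{\mathbb{S}}(d)-r_C(d)=\frac12\sum_{(i,j)\in\mathcal{E}(\mathbb{S})}\theta^2_{i,j}d^2+O(d^3).
\end{align*}
\end{theorem}
\begin{IEEEproof}
See Section \ref{sec:proof}.
\end{IEEEproof}

\begin{remark}
With $o(d^2)$ in place of $O(d^3)$, this is \cite[Conjecture 1]{XTZC20}, whose restriction to $L\leq3$ is \cite[Theorem 1]{XTZC20}.
\end{remark}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Put $\sigma\triangleq\sum_{(i,j)\in\mathcal{E}(\mathbb{S})}\theta^2_{i,j}$. Let $\eta_{i,j}\triangleq1$ if $\theta_{i,j}\geq0$ and $\eta_{i,j}\triangleq-1$ otherwise. Both bounds come from the observation
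\begin{align}
Y_{i,j}\triangleq\sqrt{|\theta_{i,j}|}\,(X_i-\eta_{i,j}X_j)+N_{i,j},\quad i<j,\label{eq:Y}
\end{align}
where the $N_{i,j}$ are standard Gaussian and independent of everything else. Conditioning on $Y_{i,j}$ cancels the $(i,j)$-entry of the precision matrix. For the upper bound, an encoder describes $Y_{i,j}$ when $(i,j)\notin\mathcal{E}(\mathbb{S})$. For the lower bound, $Y_{i,j}$ is revealed when $(i,j)\in\mathcal{E}(\mathbb{S})$. In both cases the following estimate converts an error matrix into a rate.

\begin{lemma}\label{lem:det}
Let $D\succ0$ be $L\times L$, and put $d\triangleq\tr(D)/L$ and $b\triangleq\|D/d-I\|$. Then
\begin{align*}
\frac{b^2}{4(1+b)}\leq\frac12\log\frac{d^L}{\det(D)}\leq\frac{b^2}{4(1-b)},
\end{align*}
where the second inequality requires $b<1$.
\end{lemma}
\begin{IEEEproof}
The eigenvalues $\beta_\ell>-1$ of $D/d-I$ satisfy $\sum_\ell\beta_\ell=0$ and $\sum_\ell\beta_\ell^2=b^2$. Hence
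\begin{align*}
\log\frac{d^L}{\det(D)}&=\sum_\ell\big(\beta_\ell-\log(1+\beta_\ell)\big)\\
&=\sum_\ell\beta_\ell^2\int_0^1\frac{u\,\mathrm{d}u}{1+u\beta_\ell},
\end{align*}
and the positive denominators lie between $1-b$ and $1+b$.
\end{IEEEproof}

\subsection{The Upper Bound}

Let $A$ be the symmetric matrix that agrees with $\Theta$ at $(i,j)$ and $(j,i)$ for $(i,j)\in\mathcal{E}(\mathbb{S})$ and is zero elsewhere. Thus $\tr(A)=0$ and $\|A\|^2=2\sigma$.

\begin{lemma}\label{lem:test}
For sufficiently small $\xi>0$, the matrix $D\triangleq(\xi^{-1}I+A)^{-1}$ is positive definite and
\begin{align*}
r_{\mathbb{S}}\Big(\frac{\tr(D)}{L}\Big)\leq\frac12\log\frac{\det(\Gamma)}{\det(D)}.
\end{align*}
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:test}.
\end{IEEEproof}

Here $D=\xi I-\xi^2A+O(\xi^3)$, so $d\triangleq\tr(D)/L=\xi+O(\xi^3)$. By continuity in $\xi$, every sufficiently small $d>0$ arises in this way. Moreover, $D/d-I=-dA+O(d^2)$, so $b^2=2\sigma d^2+O(d^3)$. Lemmas \ref{lem:det} and \ref{lem:test} and (\ref{eq:rc}) give
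\begin{align}
r_{\mathbb{S}}(d)-r_C(d)\leq\frac{b^2}{4(1-b)}=\frac12\sigma d^2+O(d^3).\label{eq:upper}
\end{align}

\subsection{The Lower Bound}

\begin{lemma}\label{lem:code}
The error matrix $D$ of any code is positive definite. If the code has rate $r$ and distortion $d$, then $\Delta\triangleq r-\frac12\log(\det(\Gamma)/d^L)$ satisfies
\begin{align}
\Delta\geq\frac12\log\frac{d^L}{\det(D)}\label{eq:coop}
\end{align}
and, for each $(i,j)\in\mathcal{E}(\mathbb{S})$,
\begin{align}
\Delta\geq\frac12\log(1+|\theta_{i,j}|s)-\log\frac{s}{d_{i,i}+d_{j,j}},\label{eq:pair}
\end{align}
where $s\triangleq d_{i,i}+d_{j,j}-2\eta_{i,j}d_{i,j}>0$.
\end{lemma}
\begin{IEEEproof}
See Appendix \ref{app:code}.
\end{IEEEproof}

We claim that every code with sufficiently small distortion $d$ satisfies
\begin{align}
\Delta\geq\frac12\sigma d^2-cd^3,\label{eq:claim}
\end{align}
where $c\geq0$ depends only on $\Gamma$ and $\mathbb{S}$. We may assume that $\Delta\leq\frac12\sigma d^2$. By (\ref{eq:coop}) and Lemma \ref{lem:det},
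\begin{align}
\Delta\geq\frac{b^2}{4(1+b)},\label{eq:b}
\end{align}
which forces $b=O(d)$, that is, $D=dI+O(d^2)$. Consequently, for $(i,j)\in\mathcal{E}(\mathbb{S})$,
\begin{align*}
&\frac12\log(1+|\theta_{i,j}|s)=|\theta_{i,j}|d+O(d^2),\\
&\log\frac{s}{d_{i,i}+d_{j,j}}\leq\frac{2|d_{i,j}|}{d_{i,i}+d_{j,j}}=\frac{|d_{i,j}|}{d}+O(d^2).
\end{align*}
Since $\Delta=O(d^2)$, inequality (\ref{eq:pair}) becomes
\begin{align*}
\frac{|d_{i,j}|}{d}\geq|\theta_{i,j}|d-O(d^2).
\end{align*}
It follows that
\begin{align*}
b^2\geq2\sum_{(i,j)\in\mathcal{E}(\mathbb{S})}\frac{d^2_{i,j}}{d^2}\geq2\sigma d^2-O(d^3).
\end{align*}
Inserting this and $b=O(d)$ into (\ref{eq:b}) proves (\ref{eq:claim}).

Thus a code with small distortion $d$ has rate at least $f(d)\triangleq r_C(d)+\frac12\sigma d^2-cd^3$. Near zero, $f$ is continuous and decreasing. Definition \ref{def:rd} therefore gives $r_{\mathbb{S}}(d)+\epsilon\geq f(d+\epsilon)$ for small $d$ and $\epsilon$, and so $r_{\mathbb{S}}(d)\geq f(d)$. Together with (\ref{eq:upper}), this proves Theorem \ref{thm:main}.

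\section{Conclusion}\label{sec:conclusion}

The second-order formula of \cite{XTZC20} holds for every nondegenerate memoryless Gaussian source vector and every topology. The proof also explains its form. In a nearly optimal code, two sources that share no encoder must have errors whose correlation coefficient is at least about $|\theta_{i,j}|d$ in magnitude, and each such correlation costs half its square in rate. The result concerns the sum-rate as $d\downarrow0$; we make no claim about the full rate region or about large distortions.

\appendices

\section{Proof of Lemma \ref{lem:test}}\label{app:test}

We use the classical Berger--Tung sum-rate bound with Gaussian test channels.

\begin{proposition}[\cite{Berger78,Tung78}]\label{prop:BT}
For $m=1,\cdots,M$, let $U_m$ be a vector-valued linear function of $(X_\ell)_{\ell\in\mathcal{S}_m}$ plus a standard Gaussian noise vector, the noise vectors being independent of one another and of $X$. If $D=\mathrm{cov}(X|U_1,\cdots,U_M)$, then $r_{\mathbb{S}}(\tr(D)/L)\leq\frac12\log(\det(\Gamma)/\det(D))$.
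\end{proposition}

Observing $v^TX$ in independent standard Gaussian noise adds $vv^T$ to the precision matrix of $X$. For each pair $i<j$ outside $\mathcal{E}(\mathbb{S})$, assign $Y_{i,j}$ from (\ref{eq:Y}) to one encoder that sees both $X_i$ and $X_j$. This adds $-\theta_{i,j}$ to the entries $(i,j)$ and $(j,i)$ and changes no other off-diagonal entry. Given all these observations, the precision matrix is therefore $A+\mathrm{diag}(a_1,\cdots,a_L)$ for some constants $a_\ell>0$.

For $\xi<1/\max_\ell a_\ell$ and each $\ell$, also assign $\sqrt{\xi^{-1}-a_\ell}\,X_\ell+Z_\ell$ to one encoder that sees $X_\ell$, where the $Z_\ell$ are further independent standard Gaussian variables. The precision matrix becomes $\xi^{-1}I+A$. Now apply Proposition \ref{prop:BT}, with $U_m$ consisting of the observations assigned to encoder $m$.

\section{Proof of Lemma \ref{lem:code}}\label{app:code}

We use the maximum-entropy bound \cite{CT91} in the following form: for a random vector $Z$ in $\mathbb{R}^k$ and any estimate $\hat{Z}$ that is a function of $G$,
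\begin{align}
h(Z|G)\leq\frac k2\log\Big(\frac{2\pi e}{k}\mathbb{E}\|Z-\hat{Z}\|^2\Big).\label{eq:maxent}
\end{align}
All differential entropies below are finite, since $W$ takes finitely many values and the other variables are jointly Gaussian and nondegenerate.

Let $\mathbf{X}\triangleq(X^n_1,\cdots,X^n_L)$. From $nr\geq I(\mathbf{X};W)=h(\mathbf{X})-h(\mathbf{X}|W)$ we get
\begin{align}
r\geq\frac12\log\det(2\pi e\Gamma)-\frac1nh(\mathbf{X}|W).\label{eq:rate}
\end{align}
Rotate the $L$ sources to an orthonormal eigenbasis of $D$ and apply (\ref{eq:maxent}) to each rotated source. This gives $\frac1nh(\mathbf{X}|W)\leq\frac12\log\det(2\pi eD)$, so $D\succ0$ and (\ref{eq:coop}) holds.

Now fix $(i,j)\in\mathcal{E}(\mathbb{S})$, and write $\tau\triangleq|\theta_{i,j}|$ and $\eta\triangleq\eta_{i,j}$. Define
\begin{align*}
T\triangleq X^n_i-\eta X^n_j,\quad \hat{T}\triangleq\mathbb{E}[T|W],\quad Y\triangleq\sqrt{\tau}\,T+N,
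\end{align*}
where $N$ is a standard Gaussian vector in $\mathbb{R}^n$ independent of $\mathbf{X}$. Then $\mathbb{E}\|T-\hat{T}\|^2=ns$. Let $R\triangleq(X^n_\ell)_{\ell\neq i,j}$, which is empty if $L=2$, and let $G\triangleq(W,R,Y)$.

The joint density of $(\mathbf{X},Y,W)$ is proportional to
\begin{align*}
&\exp\Big(-\frac12\sum_{k,\ell}\theta_{k,\ell}\langle x_k,x_\ell\rangle-\frac12\|y-\sqrt{\tau}(x_i-\eta x_j)\|^2\Big)\\
&\quad\times\prod_{m=1}^M\mathbf{1}\{\phi_m((x_\ell)_{\ell\in\mathcal{S}_m})=w_m\}.
\end{align*}
The coefficient of $\langle x_i,x_j\rangle$ in the exponent is $-\theta_{i,j}+\eta\tau=0$, and no indicator involves both $x_i$ and $x_j$. Hence $X^n_i$ and $X^n_j$ are conditionally independent given $G$. Their estimation errors given $G$ are thus orthogonal, so
\begin{align*}
\sum_{\ell\in\{i,j\}}\mathbb{E}\|X^n_\ell-\mathbb{E}[X^n_\ell|G]\|^2&=\mathbb{E}\|T-\mathbb{E}[T|G]\|^2\\
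&\leq\frac{ns}{1+\tau s}.
\end{align*}
The last bound is the error of the estimate $\hat{T}+\frac{\sqrt{\tau}s}{1+\tau s}(Y-\sqrt{\tau}\hat{T})$, which is a function of $G$. By (\ref{eq:maxent}) with $k=2n$,
\begin{align}
\frac1nh(X^n_i,X^n_j|G)\leq\log\frac{\pi es}{1+\tau s}.\label{eq:h1}
\end{align}
Since $\mathbb{E}\|Y-\sqrt{\tau}\hat{T}\|^2=n(1+\tau s)$, inequality (\ref{eq:maxent}) also gives
\begin{align}
&\frac1n\big(h(R,Y|W)-h(N)\big)\nonumber\\
&\leq\frac12\sum_{\ell\neq i,j}\log(2\pi ed_{\ell,\ell})+\frac12\log(1+\tau s).\label{eq:h2}
\end{align}
Expanding $h(\mathbf{X},Y|W)$ in two ways shows that
\begin{align*}
h(\mathbf{X}|W)+h(N)=h(R,Y|W)+h(X^n_i,X^n_j|G).
\end{align*}
Adding (\ref{eq:h1}) and (\ref{eq:h2}), we therefore obtain
\begin{align*}
&\frac1nh(\mathbf{X}|W)\\
&\leq\frac12\sum_{\ell\neq i,j}\log(2\pi ed_{\ell,\ell})+\log(\pi es)-\frac12\log(1+\tau s)\\
&\leq\frac L2\log(2\pi ed)+\log\frac{s}{d_{i,i}+d_{j,j}}-\frac12\log(1+\tau s),
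\end{align*}
where the last step is the inequality of arithmetic and geometric means,
\begin{align*}
\Big(\frac{d_{i,i}+d_{j,j}}{2}\Big)^2\prod_{\ell\neq i,j}d_{\ell,\ell}\leq d^L.
\end{align*}
Substitution into (\ref{eq:rate}) proves (\ref{eq:pair}).

\begin{thebibliography}{99}

\bibitem{CT91}
T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}. New York: Wiley, 1991.

\bibitem{Oohama97}
Y.~Oohama, ``Gaussian multiterminal source coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~43, no.~6, 1997.

\bibitem{WTV08}
A.~B. Wagner, S.~Tavildar, and P.~Viswanath, ``Rate region of the quadratic Gaussian two-encoder source-coding problem,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~5, 2008.

\bibitem{WCW10}
J.~Wang, J.~Chen, and X.~Wu, ``On the sum rate of Gaussian multiterminal source coding: New proofs and results,'' \emph{IEEE Trans. Inf. Theory}, vol.~56, no.~8, 2010.

\bibitem{WC13}
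J.~Wang and J.~Chen, ``Vector Gaussian two-terminal source coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~6, 2013.

\bibitem{WC14}
J.~Wang and J.~Chen, ``Vector Gaussian multiterminal source coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~9, 2014.

\bibitem{ZB99}
R.~Zamir and T.~Berger, ``Multiterminal source coding with high resolution,'' \emph{IEEE Trans. Inf. Theory}, vol.~45, no.~1, 1999.

\bibitem{CEK17}
J.~Chen, F.~Etezadi, and A.~Khisti, ``Generalized Gaussian multiterminal source coding and probabilistic graphical models,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2017, pp.~719--723.

\bibitem{CXCWW20}
J.~Chen, L.~Xie, Y.~Chang, J.~Wang, and Y.~Wang, ``Generalized Gaussian multiterminal source coding: The symmetric case,'' \emph{IEEE Trans. Inf. Theory}, vol.~66, no.~4, 2020.

\bibitem{XTZC20}
L.~Xie, X.~Tu, S.~Zhou, and J.~Chen, ``Generalized Gaussian multiterminal source coding in the high-resolution regime,'' \emph{IEEE Trans. Commun.}, vol.~68, no.~6, pp.~3782--3791, 2020. Numbering follows arXiv:1908.05713.

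\bibitem{WA08}
A.~B. Wagner and V.~Anantharam, ``An improved outer bound for multiterminal source coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~5, 2008.

\bibitem{Berger78}
T.~Berger, ``Multiterminal source coding,'' in \emph{The Information Theory Approach to Communications}, G.~Longo, Ed. New York: Springer, 1978.

\bibitem{Tung78}
S.-Y. Tung, ``Multiterminal source coding,'' Ph.D. dissertation, Cornell University, Ithaca, NY, 1978.

\end{thebibliography}

\end{document}
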